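# Penalized doubly nonnegative relaxations of mixed-binary QPs: a threshold at two binary variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The doubly nonnegative relaxation of a mixed-binary QP can be simplified by moving either its linear or its binary constraints into the objective, with a weight $\lambda$. Bomze et al. (2019) proved that both bounds converge if the underlying polyhedron is bounded, or if the objective satisfies a strict positivity condition on the unbounded variables. Under the same hypothesis, and for feasible relaxations, we determine all functions of $\lambda\ge0$ that arise from penalizing the binary constraints. They are exactly the bounded, concave, Lipschitz, semialgebraic functions. Up to a rescaling of $\lambda$, two binary variables already produce all of them, while one binary variable produces exactly those that approach their limit as $O(1/\lambda)$. In the same setting we find the exact worst-case convergence exponent of both penalizations, for every number of binary variables and every dimension of the polyhedron.

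**Keywords** Copositivity · Doubly nonnegative relaxation · Quadratic optimization · Penalization method · Error bounds

**Mathematics Subject Classification** 90C20 · 90C22 · 90C26

## 1 Introduction

### 1.1 Motivation and outline

Burer (2009) reformulated mixed-binary quadratic problems as linear problems over the completely positive cone. In computations this cone is usually replaced by the doubly nonnegative (DNN) cone, and constraints are aggregated and penalized (Arima et al. 2014; Kim et al. 2016). Bomze et al. (2019) study two such bounds: $L(\lambda)$ penalizes the linear constraints, and $K(\lambda)$ the binary ones. The DNN versions of their Theorems 3 and 4 state that, under hypothesis (H) below, both bounds increase to the DNN value $\nu$. They give no rate.

Later work on duality, such as Cifuentes et al. (2023), concerns the completely positive problem itself. For the DNN problem, the general error bounds of Sturm (2000) and Lourenço (2021) yield $\nu-K(\lambda)=O(\lambda^{-1/(2^d-1)})$, where $d$ is the dimension of the polyhedron. Hu (2026) determined the worst singularity degree of a related relaxation without entrywise nonnegativity. In his examples the degeneracy grows with the number of binary variables.

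We show that for the DNN relaxation the decisive number of binary variables is two. Call a function on $[0,\infty)$ *admissible* if it is bounded, concave, Lipschitz and semialgebraic. Such a function is nondecreasing. For instances with real data satisfying (H), we obtain the following picture.

| Binary variables | Functions $K$ that occur, up to rescaling $\lambda$ ($d$ unrestricted) | Worst order of $\nu-K$, given $d\ge3$ | Worst order of $\nu-L$, given $d\ge3$ |
|---|---|---|---|
| $0$ | constants | $0$ | $\lambda^{-1}$ |
| $1$ | admissible, with error $O(1/\lambda)$ | $\lambda^{-1}$ | $\lambda^{-1/3}$ |
| $\ge2$ | all admissible functions | $\lambda^{-1/(2^{d-2}-1)}$ | $\lambda^{-1/(2^{d-1}-1)}$ |

The rest of this section fixes the setting. Section 2 proves the rates. Section 3 proves our main result, the classification in the second column (Theorem 3). Section 4 concludes.

### 1.2 Notation and tools

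We write $[1{:}n]=\{1,\dots,n\}$. The symmetric, the positive-semidefinite (psd) and the symmetric entrywise nonnegative matrices of order $n$ form the sets $\mathcal S^n$, $\mathcal S^n_+$ and $\mathcal N^n$. Matrices of order $n+1$ are indexed from $0$. An affine function $g(x)=g_0+\sum_i g_ix_i$ is identified with its coefficient vector, and we put $Y(g,h)=g^\top Yh$. In particular $Y(1,1)=Y_{00}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the instance.

A *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality. Besides basic facts on semialgebraic functions, we use two published results.

- **Hoffman (1952).** The distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its defining constraints.
- **Scheiderer (2018).** Every convex semialgebraic subset of $\mathbb R^2$ is a spectrahedral shadow.

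### 1.3 Two penalized relaxations

Let $\mathcal Z=\{x\in\mathbb R^n_+:Ax=b\}$ and consider

$$\min\{f(x)=x^\top Qx+2c^\top x:\ x\in\mathcal Z,\ x_j\in\{0,1\}\text{ for }j\in B\}.\tag{P}$$

We keep the standing assumptions of Bomze et al. (2019). The rows $a_1,\dots,a_m$ of $A$ are independent, $\mathcal Z$ contains a strictly positive point, and $x_j\le1$ on $\mathcal Z$ for $j\in B$. Let $d=n-m\ge1$ and

$$F=\begin{pmatrix}0&c^\top\\c&Q\end{pmatrix},\qquad \bar A=(-b\ \ A),\qquad V=\ker\bar A,\qquad V_+=V\cap\mathbb R^{n+1}_+ .$$

The aggregated residuals are

$$\alpha(Y)=\operatorname{trace}(\bar AY\bar A^\top),\qquad \beta(Y)=\sum_{j\in B}Y(x_j,1-x_j).$$

Put $\mathcal E=\{Y\in\mathcal S^{n+1}_+\cap\mathcal N^{n+1}:Y_{00}=1\}$, $\mathcal D=\{Y\in\mathcal E:\alpha(Y)=0\}$ and $\mathcal D_0=\{Y\in\mathcal D:\beta(Y)=0\}$. The DNN value and its penalized versions are

$$\begin{aligned}\nu&=\inf\{\langle F,Y\rangle:Y\in\mathcal D_0\},\\ L(\lambda)&=\inf\{\langle F,Y\rangle+\lambda\alpha(Y):Y\in\mathcal E,\ \beta(Y)=0\},\\ K(\lambda)&=\inf\{\langle F,Y\rangle+2\lambda\beta(Y):Y\in\mathcal D\}.\end{aligned}$$

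Both bounds are at most $\nu$. Let $C$ index the variables that are unbounded on $\mathcal Z$, let a tilde denote restriction to $C$, and let

$$\mathcal Q=\mathcal N^{|C|}+\mathcal S_+^{|C|}+\operatorname{span}\{e_j\tilde a_i^\top+\tilde a_ie_j^\top: i\in[1{:}m],\ j\in[1{:}|C|]\}.$$

Throughout we assume feasibility together with the convergence hypothesis of Bomze et al. (2019):

$$\mathcal D_0\ne\emptyset,\quad\text{and either $\mathcal Z$ is bounded or }\tilde Q\in\operatorname{int}\mathcal Q.\tag{H}$$

Let $Y$ be DNN with $\alpha(Y)=0$, so that its range lies in $V$. By Farkas' lemma, an affine function that is nonnegative on $\mathcal Z$ lies in $\mathbb R^{n+1}_++V^\perp$. This gives the product inequalities of Sherali and Adams (1990):

$$g,h\ge0\text{ on }\mathcal Z\quad\Longrightarrow\quad Y(g,h)\ge0\ \text{ and }\ Yg\in V_+ .\tag{1}$$

Applying (1) to $g\pm g'$ and $h\pm h'$ and adding in pairs, we get

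$$|g'|\le g,\ |h'|\le h\text{ on }\mathcal Z\quad\Longrightarrow\quad|Y(g',h')|\le Y(g,h).\tag{2}$$

On $\mathcal D$, every summand of $\beta$ lies in $[0,\frac14]$, by (1) and $Y_{jj}\ge Y_{0j}^2$. The next lemma is essentially in Bomze et al. (2019); we include the short argument.

**Lemma 1** *Every DNN matrix $Y\neq 0$ with $Y_{00}=\alpha(Y)=0$ has $\langle F,Y\rangle>0$. For some $\Lambda\ge0$, all sublevel sets of $\langle F,Y\rangle+\Lambda\alpha(Y)$ on $\mathcal E$ are compact.*

*Proof* If $x_i$ is bounded on $\mathcal Z$, then (2) gives $Y_{ii}=0$. So $Y$ is supported on $C\times C$, where it is a nonzero element of the dual cone of $\mathcal Q$. The first claim follows from (H). By compactness of the unit sphere, $\langle F,Y\rangle+\Lambda(Y_{00}+\alpha(Y))$ is then positive on all nonzero DNN matrices for large $\Lambda$. This gives the second claim. □

Hence $\nu$, $K(\lambda)$ for $\lambda\ge0$, and $L(\lambda)$ for $\lambda\ge\Lambda$ are attained, and all minimizers lie in one compact set.

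**Remark 1** Bomze et al. (2019, Theorem 2) leave open whether $\mathcal Q$ is closed. It is. We have $M\in\mathcal Q$ if and only if $M-N$ is psd on $\ker\tilde A$ for some $N\in\mathcal N^{|C|}$. Summing recession directions of $\mathcal Z$ gives a strictly positive $u\in\ker\tilde A$. The inequality $u^\top Nu\le u^\top Mu$ keeps $N$ bounded along any convergent sequence of such $M$, so we can pass to the limit.

Our examples will be polytopes in $\mathbb R^d$, given by affine inequalities $x_1,\dots,x_n\ge0$ that hold strictly at some point. Taking the $x_i$ as variables, with any $n-d$ independent equations between them, gives the form (P). Here $b\ne0$ by boundedness, so the objective may contain a constant term. To specify $Y\in\mathcal D$, we assign a unit vector to the function $1$ and a vector to each coordinate, and extend linearly. The only requirement is that the vectors of $1,x_1,\dots,x_n$ have nonnegative inner products. We use the same symbol for a function and its vector.

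## 2 Rates of convergence

We say that an instance has *order* $q\ge1$ if, for some constant $\gamma$,

$$\langle F,Y\rangle\ge\nu-\gamma\,\beta(Y)^{1/q}\qquad\text{for all }Y\in\mathcal D.\tag{3}$$

### 2.1 Penalizing the linear constraints

We first reduce the study of $L$ to that of $K$.

**Theorem 1** *Assume (H).*

1. *The instance has order $1$ if and only if $K(\lambda)=\nu$ for large $\lambda$. It has order $q>1$ if and only if $\nu-K(\lambda)=O(\lambda^{-1/(q-1)})$.*
2. *If it has order $q\ge1$, then $\nu-L(\lambda)=O(\lambda^{-1/(2q-1)})$.*
3. *Let $q>1$ and $\nu-K(\lambda)=\Theta(\lambda^{-1/(q-1)})$. If some optimal $Y^*\in\mathcal D_0$ has $Y^*_{0j}>0$ for some $j\in B$, then $\nu-L(\lambda)=\Theta(\lambda^{-1/(2q-1)})$.*

*Proof* 1. Given (3), we have $\nu-K(\lambda)\le\sup_{t\ge0}(\gamma t^{1/q}-2\lambda t)$, which gives the stated behaviour. Conversely,
$$\nu-\langle F,Y\rangle\le\nu-K(\lambda)+2\lambda\beta(Y)\quad\text{on }\mathcal D.$$
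For $q=1$, fix a large $\lambda$. For $q>1$, the bound on $\nu-K$ extends to all $\lambda>0$, and we take $\lambda=\beta(Y)^{-(q-1)/q}$ if $\beta(Y)>0$.

2. Let $Y$ attain $L(\lambda)$, where $\lambda\ge\Lambda$, and put $t=\sqrt{\alpha(Y)}$. As $Y$ is bounded and psd, $\bar AY=O(t)$. With a right inverse $A^+$ of $A$, the matrix $\Pi=I-\binom{0}{A^+}\bar A$ maps into $V$ and preserves coordinate $0$. Moreover $\Pi Y\Pi^\top=Y+O(t)$.

Fix a strictly positive $z\in V$ with $z_0=1$. For a suitable $s=O(t)$,
$$Y'=(\Pi Y\Pi^\top+szz^\top)/(1+s)\in\mathcal D .$$
We have $Y'=Y+O(t)$ and so $\beta(Y')=O(t)$. Since $t$ is bounded, (3) gives $\nu-L(\lambda)\le O(t^{1/q})-\lambda t^2$. Maximizing over $t$ proves the claim.

3. Let $Y_\mu$ attain $K(\mu)$ for large $\mu$, and put $t=\mu^{-1/(q-1)}$. Then $\langle F,Y_\mu\rangle\le\nu-\gamma t$ for a constant $\gamma>0$. From $\mu\beta(Y_\mu)\le K(\mu)-K(\mu/2)$ we get $\beta(Y_\mu)=O(t^q)$.

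For $Y=\frac12(Y_\mu+Y^*)$, the sum $\sum_{j\in B}Y_{jj}$ is bounded away from zero. Hence
$$\rho=\sum_{j\in B}Y_{0j}\Big/\sum_{j\in B}Y_{jj}=1+O(t^q).$$
With $D=\operatorname{Diag}(1,\rho,\dots,\rho)$, the matrix $DYD\in\mathcal E$ has $\beta=0$ and $\alpha=(\rho-1)^2\|b\|^2$. Therefore
$$L(\lambda)\le\nu-\gamma t/2+O(t^q)+O(\lambda t^{2q}).$$
Choose $\mu$ so that $t$ is a small constant multiple of $\lambda^{-1/(2q-1)}$, and combine with parts 1 and 2. □

### 2.2 Penalizing the binary constraints

It suffices to check (3) on the compact set $\{Y\in\mathcal D:\langle F,Y\rangle\le\nu\}$. In the next two lemmas $Y$ ranges over this set, and $\beta=\beta(Y)$.

Let $\bar Y\in\mathcal D_0$ have maximal rank. Its range $S$ contains the range of every matrix in $\mathcal D_0$. Choose any $h_j\in\{x_j,1-x_j\}$ for $j\in B$. If $z\in V_+$ has $h_j^\top z=0$ for all $j$, then $(\bar Y+zz^\top)/(1+z_0^2)\in\mathcal D_0$, so $z\in S$. Hoffman's bound therefore gives

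$$\operatorname{dist}(z,S)=O\Big(\sum_{j\in B}h_j^\top z\Big)\qquad\text{for }z\in V_+ .\tag{4}$$

For a subspace $W$, let $P_W$ be the orthogonal projector onto $W^\perp$, and put $\tau_W=\operatorname{trace}(P_WY)$. Then $\|P_WY\|=O(\sqrt{\tau_W})$. The next lemma is the facial reduction argument of Sturm (2000), with the polyhedral constraints kept separate as in Lourenço (2021).

**Lemma 2**

1. *We have $\operatorname{dist}(Y,\mathcal D_0)=O(\beta+\|P_SY\|)$.*
2. *There are subspaces $V=V_0\supset\dots\supset V_s=S$ with $\dim V_i=d+1-i$ and $\tau_{V_i}=O(\beta^{2^{1-i}})$ for $i\in[1{:}s]$.*

*Proof* For $S\subseteq W\subseteq V$, let $\mathcal P_W$ be the polyhedron of all $Y'\in\mathcal N^{n+1}$ with range in $W$, $Y'_{00}=1$ and $\beta(Y')=0$. It contains $\bar Y$. By Hoffman's bound, it contains some $Y'$ with $\|Y-Y'\|=O(\beta+\|P_WY\|)$.

1. For $W=S$, we have $(Y'+t\bar Y)/(1+t)\in\mathcal D_0$ for some $t=O(\|Y-Y'\|)$, because $\bar Y$ is positive definite on $S$.

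2. For $W\ne S$, no matrix in $\mathcal P_W$ is positive definite on $W$. Separation gives a nonzero psd matrix $H$ with range in $W$ and $\langle H,\cdot\rangle\le0$ on $\mathcal P_W$. In particular $H\bar Y=0$. A unit vector $g$ in the range of $H$ thus satisfies $g\perp S$ and
$$Y(g,g)=O(\langle H,Y\rangle)=O(\beta+\sqrt{\tau_W}).$$
So $W'=W\cap g^\perp$ contains $S$ and has $\tau_{W'}=O(\beta+\sqrt{\tau_W})$. Start from $\tau_V=0$ and repeat. □

This chain can have $d$ steps. The binary structure lets us avoid the last two square roots.

**Lemma 3** *If $S\subseteq W\subseteq V$ and $\dim W=2$, then $\langle F,Y\rangle\ge\nu-O(\eta)$, where $\eta=\beta+\tau_W$.*

*Proof* Planar vectors with nonnegative inner products can be rotated into a quadrant. Hence $\bar Y$ is a sum of matrices $zz^\top$ with $z\ge0$. Each such $z$ lies in $S$ and has $\beta(zz^\top)=0$, and one has $z_0>0$. So there is $\bar z=(1,\bar x)\in S$ with $\bar x$ feasible for (P).

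Let $h_j\in\{x_j,1-x_j\}$ vanish at $\bar x$. Write $W=\operatorname{span}\{\bar z,w\}$ with $w_0=0$, and put $\omega_j=h_j^\top w$ and $J=\{j\in B:\omega_j\ne0\}$. We have $Y(g,g)=O(\eta)$ for each fixed $g\in W^\perp$, and $Y(h_j,1)\le Y(h_j,h_j)+\beta$. In particular,

$$Y(h_j,1)=O(\eta)\tag{5}$$

for $j\in B\setminus J$.

*Case 1: $J\neq\emptyset$ and $\omega_j$ is constant on $J$.* Fix $h=h_i$ with $i\in J$. For $j\in J$ we have $h-h_j\in W^\perp$, so

$$Y(h,1-h_j)+Y(1-h,h_j)=Y(h-h_j,h-h_j)+Y(h,1-h)+Y(h_j,1-h_j)=O(\eta).$$

For $j\notin J$, (5) gives $Y(h,h_j)+Y(1-h,h_j)=O(\eta)$. All terms on the left are nonnegative. By (1) and (4), the vectors $Yh$ and $Y(1-h)$ are within $O(\eta)$ of $S$. Thus $Y(g,1)$ and $Y(g,h)$ are $O(\eta)$ for $g\in S^\perp$.

Now $1$, $h$ and $W^\perp\subseteq S^\perp$ span $\mathbb R^{n+1}$. It follows first that $Yg=O(\eta)$ for $g\in W^\perp$, and then, by symmetry of $Y$, for $g\in S^\perp$. Lemma 2(1) finishes this case.

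*Case 2: otherwise.* We claim that (5) holds for all $j\in B$. If $J\ne\emptyset$, choose $i,j\in J$ with $\omega=\omega_j/\omega_i\notin[0,1]$, and put $t=\sqrt{Y(h_i,h_i)}$. Since $h_j-\omega h_i\in W^\perp$, (1) gives

$$0\le Y(h_i,h_j)=\omega t^2+O(t\sqrt\eta)\le Y(h_i,1)\le t^2+\beta .$$

Hence $t^2=O(\eta)$. Every $h_l$ is a multiple of $h_i$ modulo $W^\perp$, and the claim follows.

If $\mathcal Z$ is bounded, then (1) and (5) give $Y(h_j,x_l)=O(\eta)$ for all $j,l$. By (4), all columns of $Y$ are within $O(\eta)$ of $S$, and Lemma 2(1) applies.

If $\mathcal Z$ is unbounded, take $0\ne u\in V_+$ with $u_0=0$. Then $u_B=0$, so $u\in S$ by (4), and $W=\operatorname{span}\{\bar z,u\}$. The feasible set of (P) is therefore the ray $\{x\in\mathcal Z:h_j(x)=0\text{ for }j\in B\}$. By Lemma 1, $u^\top Fu>0$, so we may take $\bar x$ to minimize $f$ on this ray. With $z=Ye_0$ and $T=I-\bar ze_0^\top$,

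$$\langle F,Y\rangle=f(\bar x)+2\bar z^\top F(z-\bar z)+\langle F,TYT^\top\rangle .$$

The first term is at least $\nu$. By (5) and Hoffman's bound, $(z_1,\dots,z_n)$ is within $O(\eta)$ of the ray. First-order optimality of $\bar x$ then bounds the second term below by $-O(\eta)$. Finally, $Ty\in\mathbb Ru+TP_Wy$ for every $y$. Completing the square gives $(Ty)^\top F(Ty)\ge-O(\|P_Wy\|^2)$, so the third term is at least $-O(\tau_W)$. □

**Theorem 2** *Assume (H), and let*

$$q=\begin{cases}1&\text{if }B=\emptyset\text{ or }d\le2,\\2&\text{if }|B|=1\text{ and }d\ge3,\\2^{d-2}&\text{if }|B|\ge2\text{ and }d\ge3.\end{cases}$$

1. *If $q=1$, then $K(\lambda)=\nu$ for large $\lambda$. Otherwise $\nu-K(\lambda)=O(\lambda^{-1/(q-1)})$.*
2. *We have $\nu-L(\lambda)=O(\lambda^{-1/(2q-1)})$.*
3. *For every $|B|$ and $d\ge1$, these orders are attained by a feasible problem (P) with bounded $\mathcal Z$.*

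*Proof* For parts 1 and 2 it suffices, by Theorem 1, to show that the instance has order $q$. This is clear for $B=\emptyset$.

If $\dim S\ge3$, then $s\le d-2$ in Lemma 2, and $\operatorname{dist}(Y,\mathcal D_0)=O(\beta^{2^{-s}})$. If $\dim S\le2$, we apply Lemma 3 with $W=V_{d-1}$. Either way, the instance has order $\max\{1,2^{d-2}\}$.

Now let $B=\{j\}$ and $g\in S^\perp$. By (4) there is $\gamma$ with $|g|\le\gamma x_j$ and $|g|\le\gamma(1-x_j)$ on $\mathcal Z$. Then (2) gives $Y(g,g)\le\gamma^2\beta$. So $\tau_S=O(\beta)$, and Lemma 2(1) gives order $2$.

For part 3, first let $|B|=2$ and $s=d-2\ge1$. Take variables $\sigma_0,\sigma_1,y_1,\dots,y_s$, and write $\sigma_i=\sigma_{i\bmod2}$ and $y_0=0$. The following problem builds the repeated squaring of Sturm (2000, Example 2) into linear constraints:

$$\begin{array}{ll}\min&(\sigma_s-y_s)^2\\ \text{s.t.}&|\sigma_{i-1}-y_{i-1}|+|y_i|\le1\quad\text{for }i\in[1{:}s],\\&|\sigma_j|\le1,\quad\tfrac12(1+\sigma_j)\in\{0,1\}\quad\text{for }j=0,1.\end{array}\tag{6}$$

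On $\mathcal D_0$ we have $Y(\sigma_j,\sigma_j)=1$. By (2),
$$Y(y_i,y_i)\le1-Y(\sigma_{i-1}-y_{i-1},\sigma_{i-1}-y_{i-1}).$$
So $Y(y_i,y_i)=0$ by induction, and $\nu=1$.

For $t\in[0,1]$, let $1,\sigma_0,\sigma_1$ be orthogonal vectors with $\|\sigma_j\|^2=1/(1+t^q)$. Put $y_i=t_i\sigma_i$ with $t_i=t^{2^{s-i}}$. We have $t_1^2=t^q$, and for $i\ge2$,
$$(1-t_{i-1})^2+t_i^2=(1-t_{i-1})^2+t_{i-1}\le1.$$
Hence each inequality has a vector $1+\ell$ with $\ell\perp1$ and $\|\ell\|\le1$, and we obtain a matrix in $\mathcal D$. It shows that

$$K(\lambda)\le(1-t)^2+\lambda t^q .\tag{7}$$

Taking $t=(2\lambda)^{-1/(q-1)}$ gives $\nu-K(\lambda)\ge t/2$.

For $|B|>2$, repeat a binary variable. This keeps $d$ and changes $\beta$ by a bounded factor. For $|B|=1$ and $d\ge3$, use the inequalities of (6) with $s=1$, add $d-3$ unused variables in $[-1,1]$, keep only $\frac12(1+\sigma_0)$ binary, and minimize $-\sigma_1y_1$. Then $\nu=0$, and the same vectors give $K(\lambda)\le-t/2+\lambda t^2$.

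In all these cases $t=0$ gives an optimal matrix with $Y_{0j}=\frac12$ for $j\in B$. So Theorem 1(3) yields the order of $\nu-L$.

If $q=1$, take a $d$-dimensional cube, repeating binary variables as needed. Add a continuous variable fixed by $x_n=1$, and minimize $-2x_n$. Setting $x_n=1+1/\lambda$ shows that $L(\lambda)\le\nu-1/\lambda$. □

**Remark 2** Problem (6) has a convex objective and only four feasible points. Nevertheless, (7) with $t=\frac12$ shows that $K(\lambda)\le\nu/2$ for all $\lambda\le2^{2^{d-2}-2}$.

## 3 Which bounds occur

### 3.1 Encoding semidefinite problems

The main device is a regular polygon. Each pair of opposite edges enforces one orthogonality relation, and a single quadratic residual controls all of them.

**Lemma 4** *Let $\mathcal M\subseteq\mathcal S^N$ be a linear subspace. There is a finite system $\Sigma$ of inequalities $r+w+p\ge0$ in variables $r,\sigma_1,\sigma_2,y_1,\dots,y_N$ and auxiliary variables. Each $w$ has the form $\sigma_1\cos t+\sigma_2\sin t$, each $p$ is linear in the $y_i$ and the auxiliary variables, and the following hold.*

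1. *The system implies $|\sigma_j|\le r$, and bounds the absolute values of all variables by a multiple of $r$.*
2. *There is a constant $\gamma$ such that, in any instance whose inequalities include $\Sigma$ (possibly with $r=1$), every $Y\in\mathcal D$ satisfies*
$$\delta:=2Y(r,r)-Y(\sigma_1,\sigma_1)-Y(\sigma_2,\sigma_2)\ge0,\qquad\operatorname{dist}(X,\mathcal M)\le\gamma\delta,$$
*where $X=(Y(y_i,y_j))_{i,j}$.*
3. *For every psd $X\in\mathcal M$ with diagonal at most $1$, vectors can be assigned to the variables as follows. The vectors $r,\sigma_1,\sigma_2$ are orthonormal and orthogonal to the others, the $y_i$ have Gram matrix $X$, every $p$ has norm at most $\frac14$, and the left-hand sides of $\Sigma$ have nonnegative inner products.*

*Proof* Take variables $y_i^a$ for $i,a\in[1{:}N]$, with $y_i^1=y_i$. List the following pairs of linear forms:

- $(y_i^a,y_j^b)$ and $(y_i^a+y_i^b,\ y_j^a-y_j^b)$, for all $i,j$ and $a\ne b$;
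- $\big(\sum_ay_a^a,\ \sum_{a,j}H_{aj}y_j^a\big)$, for $H$ in a basis of $\mathcal M^\perp$;
- $(y_i^a,0)$, for all $i,a$.

A symmetric bilinear form in the $y_i^a$ vanishes on the first group exactly when its matrix is $I_N\otimes X$ for some $X$. Its values on the second group are then $\langle H,X\rangle$. So it vanishes on all pairs exactly when its matrix is $I_N\otimes X$ with $X\in\mathcal M$.

Adding $(0,0)$ if necessary, number the pairs $(p_l,p_l')$ for $l\in[1{:}2R]$. Put $w_l=\sigma_1\cos\frac{\pi l}{2R}+\sigma_2\sin\frac{\pi l}{2R}$. For a small $\eta>0$, let $\Sigma$ be

$$r+w_l\pm\eta p_l\ge0,\qquad r-w_l\pm\eta p_l'\ge0\qquad\text{for }l\in[1{:}2R].$$

1. This follows from $w_R=\sigma_2$, $w_{2R}=-\sigma_1$ and the third group of pairs.

2. By (2), $\eta^2|Y(p_l,p'_l)|\le Y(r,r)-Y(w_l,w_l)$. Since $\sum_lw_l^2=R(\sigma_1^2+\sigma_2^2)$, summation gives
$$\eta^2\sum_l|Y(p_l,p_l')|\le R\delta.$$
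The distance to the kernel of a linear map is at most a constant times the norm of the image, so the claim follows.

3. Give the $y_i^a$ the Gram matrix $I_N\otimes X$. The inner product of $r+w_l\pm\eta p_l$ and $r-w_l\pm\eta p_l'$ is zero. For any other two inequalities the directions $w$ are not opposite, so the inner product is at least $1-\cos\frac{\pi}{2R}-O(\eta^2)$. This is uniform in $X$, so one small $\eta$ works for all $X$. □

We also need lifts that are both bounded and strictly feasible. A related rescaling of semidefinite factorizations appears in Briët et al. (2015).

**Lemma 5** *Let $G$ be a compact spectrahedral shadow with more than one point. Then*
$$G=\{\Phi(U):U\in\mathcal M_0\cap\mathcal S^N_+,\ \operatorname{trace}U=1\}$$
*for a linear map $\Phi$ and a subspace $\mathcal M_0\subseteq\mathcal S^N$ that contains a positive definite matrix.*

*Proof* Describe $G$ by a matrix inequality of least order $N$. As $G$ is bounded, the projection is constant along directions that leave the matrix unchanged. Thus $N\ge1$ and $G=\Phi(\mathcal A\cap\mathcal S_+^N)$, with $\mathcal A$ and $\Phi$ affine. The space $\mathcal A$ contains a positive definite $U_0$, since otherwise we could restrict to a proper face of $\mathcal S_+^N$ and lower $N$.

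Suppose a psd $D\ne0$ is parallel to $\mathcal A$. Then $\Phi$ is constant along $D$. Let $U\in\mathcal A$ be psd on $\ker D$. For $t\in(0,1)$, the matrix $(1-t)U+tU_0$ becomes psd after adding a large multiple of $D$. As $G$ is closed, $\Phi(U)\in G$. So semidefiniteness on $\ker D$ already describes $G$, contradicting minimality.

Hence some positive definite matrix is orthogonal to all directions of $\mathcal A$. After a congruence, the trace equals $1$ on $\mathcal A$. Take $\mathcal M_0=\operatorname{span}\mathcal A$ and extend $\Phi$ linearly. □

Let $\phi$ be admissible and $1$-Lipschitz. Put $v(\varepsilon)=\sup_{\lambda\ge0}(\phi(\lambda)-\lambda\varepsilon)$ for $\varepsilon\ge0$. This function is continuous, convex, nonincreasing and semialgebraic, with $v(0)=\sup\phi$. Taking for $\varepsilon$ the right derivative of $\phi$ shows that

$$\phi(\lambda)=\min_{\varepsilon\in[0,1]}\big(v(\varepsilon)+\lambda\varepsilon\big).\tag{8}$$

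The slope of $v$ at $0$ may be infinite. If $\phi$ converges as $O(1/\lambda)$, a single psd constraint of order two accounts for this singularity.

**Lemma 6** *Suppose $\sup\phi-\phi(\lambda)=O(1/\lambda)$. Then there are convex, Lipschitz, semialgebraic functions $\psi_1,\psi_2,\psi_3$ on $[0,1]$ such that $\psi(u,s,\varepsilon)=\psi_1(u)+\psi_2(s)+\psi_3(\varepsilon)$ satisfies*
$$v(\varepsilon)=\min\{\psi(u,s,\varepsilon):u,s\in[0,1],\ s^2\le u\varepsilon\}\qquad\text{for }\varepsilon\in[0,1].$$

*Proof* We may assume that $v$ is not constant. Taking $\lambda=\varepsilon^{-1/2}$ shows that $v(0)-v(\varepsilon)=O(\sqrt\varepsilon)$. By semialgebraicity there is $\varepsilon_0\in(0,1)$ such that $v'(\varepsilon_0)$ exists and is negative, and $t\mapsto v(t^2)$ is convex or concave on $[0,\sqrt{\varepsilon_0}]$. Let $\ell$ be the tangent of $v$ at $\varepsilon_0$.

*Convex case.* Let $\psi_3$ equal $\ell$ up to $\varepsilon_0$ and $v$ afterwards. It is convex and Lipschitz. Put $\psi_1=0$ and $\psi_2(s)=v(s^2)-\psi_3(s^2)$. Then $\psi_2$ is convex up to $\sqrt{\varepsilon_0}$, has value and derivative zero there, and vanishes afterwards. So it is convex and nonincreasing. It is Lipschitz because $\psi_2(0)-\psi_2(s)=O(s)$. The minimum is attained at $(u,s)=(1,\sqrt\varepsilon)$ and equals $v(\varepsilon)$.

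*Concave case.* Let $v_1$ equal $v$ up to $\varepsilon_0$ and $\ell$ on $[\varepsilon_0,\infty)$. Then $v_1$ is convex, $\psi_3=v-v_1$ is convex and Lipschitz, and $\omega(t)=v_1(t^2)$ is concave and nonincreasing on $[0,\infty)$. With $\gamma=-\omega'(1)>0$, put $\psi_2(s)=-\gamma s$ and

$$\psi_1(u)=\max_{t\ge0}\big(\omega(t)+\gamma t\sqrt u\big)=\sup_{t\ge0}\big(v_1(ut^2)+\gamma ut\big).$$

The first formula shows that $\psi_1$ is finite and nondecreasing on $[0,\infty)$, and the second that it is convex. Hence it is Lipschitz on $[0,1]$. Finally, $\psi_1(u)-\gamma\sqrt{u\varepsilon}\ge v_1(\varepsilon)$. By concavity of $\omega$, equality holds when $-\gamma\sqrt u$ is the right derivative of $\omega$ at $\sqrt\varepsilon$. This $u$ lies in $[0,1]$. □

### 3.2 The classification

**Theorem 3**

1. *Under (H), the function $K$ is admissible, with Lipschitz constant at most $|B|/2$ and limit $\nu$. It is constant if $B=\emptyset$, and $\nu-K(\lambda)=O(1/\lambda)$ if $|B|=1$.*
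2. *Let $\phi$ be admissible and $k\ge1$. If $k=1$, assume also that $\sup\phi-\phi(\lambda)=O(1/\lambda)$. Then for every sufficiently small $\kappa>0$ there is a feasible problem (P), with bounded $\mathcal Z$ and $|B|=k$, such that*
$$K(\lambda)=\phi(\kappa\lambda)\qquad\text{for all }\lambda\ge0 .$$
3. *A function equals $K$ for some instance satisfying (H) if and only if it is admissible.*

The Lipschitz bound in part 1 shows that the factor $\kappa$ cannot be omitted when $|B|$ is fixed.

*Proof* 1. The function $K$ is a finite-valued infimum of affine functions with slopes in $[0,|B|/2]$, and $K(0)\le K\le\nu$. It is semialgebraic by the Tarski–Seidenberg theorem. The rest follows from Theorem 2.

2. Adding unused binary variables in $[0,1]$ does not change $K$: they add nonnegative terms to $\beta$, and may be assigned the zero vector. So let $k\in\{1,2\}$. After rescaling $\lambda$, we may assume that $\phi$ is $1$-Lipschitz. Define

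$$\begin{aligned}G&=\{(t,\varepsilon):\varepsilon\in[0,1],\ v(\varepsilon)\le t\le v(0)\}&&\text{if }k=2,\\ G&=\{(t,u,s,\varepsilon):(u,s,\varepsilon)\in[0,1]^3,\ \psi(u,s,\varepsilon)\le t\le\max\psi\}&&\text{if }k=1.\end{aligned}$$

Both sets are compact spectrahedral shadows by Scheiderer's theorem. For $k=1$ we apply it to the epigraphs of $\psi_1,\psi_2,\psi_3$. Let $\mathcal M_0\subseteq\mathcal S^N$ and $\Phi=(\Phi_0,\Phi_1,\dots)$ be given by Lemma 5.

Let $\mathcal M$ be the space of all $X\in\mathcal S^{N+3}$ whose trailing $N\times N$ block $U$ satisfies $U\in\mathcal M_0$, $X_{11}=\operatorname{trace}U$ and

$$X_{23}=\Phi_1(U)\ \text{ if }k=2,\qquad(X_{22},X_{23},X_{33})=(\Phi_1,\Phi_2,\Phi_3)(U)\ \text{ if }k=1.$$

*The instance.* Take the system $\Sigma$ of Lemma 4 for $\mathcal M$, add $|y_1|\le1$, and let $0<\kappa\le\frac12$.

If $k=2$, put $g=r+\frac12(\sigma_1+\sigma_2)$ and $h=2-r$. Add the inequalities
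$$|y_2|\le g,\qquad 2\kappa|y_3|\le h,$$
and let $x_j=\frac14(r+\sigma_j)$ be binary for $j=1,2$.

If $k=1$, set $r=1$ and take a new variable $\sigma_3$. Add the inequalities
$$\sqrt{2\kappa}\,|y_3|\le1\pm\sigma_3,$$
and let $x_1=\frac12(1+\sigma_3)$ be binary.

In both cases the polyhedron is bounded, and the binary variables lie in $[0,1]$ on it. All inequalities are strict when $r=1$ and the other variables vanish. A feasible point of (P) is the origin if $k=2$. If $k=1$, take $\sigma_3=1$ and all other variables zero.

For $Y\in\mathcal D$, let $X$ and $\delta$ be as in Lemma 4, let $U$ be the trailing block of $X$, and put $\vartheta=1-X_{11}\ge0$. We choose the quadratic objective for which

$$\langle F,Y\rangle=\Phi_0(U)+M(\delta+\vartheta),$$

where $M$ is a large constant. Direct calculation and (2) give

$$\begin{aligned}2\beta(Y)&=\tfrac18\delta+\tfrac12Y(g,h)\ge\tfrac18\delta+\kappa X_{23}&&\text{if }k=2,\\2\beta(Y)&=\tfrac12Y(1+\sigma_3,1-\sigma_3)\ge\kappa X_{33}&&\text{if }k=1.\end{aligned}\tag{9}$$

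*Lower bound on $K$.* In this step, constants do not depend on $M$, $\kappa$, $\lambda$ or $Y$. Put $\mu=\kappa\lambda$. By Lemma 4(2), $X$ satisfies the equations of $\mathcal M$ up to $O(\delta)$.

Project $U$ onto $\mathcal M_0$ and add a suitable multiple of a fixed positive definite element of $\mathcal M_0$. This gives a psd $U'\in\mathcal M_0$ with $U'=U+O(\delta)$. Hence

$$\Phi(U)=\tau\xi+O(\delta),\qquad\text{where }\xi\in G\text{ and }0\le\tau=\operatorname{trace}U'=1-\vartheta+O(\delta).\tag{10}$$

Let $k=2$. By (8), (10) and the boundedness of $\phi$, there is a constant $\gamma>0$ with

$$\Phi_0(U)+\mu X_{23}\ge\tau\phi(\mu)-O((1+\mu)\delta)\ge\phi(\mu)-\gamma(\delta+\vartheta)-\gamma\mu\delta .$$

For $M\ge\gamma$ and $\kappa\le1/(8\gamma)$, (9) gives $\langle F,Y\rangle+2\lambda\beta(Y)\ge\phi(\mu)$.

Let $k=1$. By (10), the point $(\Phi_0(U),X_{22},X_{23},X_{33})$ is within $O(\delta+\vartheta)$ of $G$. Put

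$$(u,s,\varepsilon)=(X_{22},|X_{23}|,X_{33})\big/\max\{1,X_{22},X_{33}\}.$$

As $X$ is psd, this point lies in $[0,1]^3$ and satisfies $s^2\le u\varepsilon$ and $\varepsilon\le X_{33}$. It is within $O(\delta+\vartheta)$ of $(X_{22},X_{23},X_{33})$. Since $\psi$ is Lipschitz, Lemma 6 gives $\Phi_0(U)\ge v(\varepsilon)-O(\delta+\vartheta)$. For large $M$, (8) and (9) then give
$$\langle F,Y\rangle+2\lambda\beta(Y)\ge v(\varepsilon)+\mu\varepsilon\ge\phi(\mu).$$

*Upper bound on $K$.* By (8), it suffices to find for each $\varepsilon\in[0,1]$ a matrix $Y\in\mathcal D$ with

$$\langle F,Y\rangle=v(\varepsilon),\qquad 2\beta(Y)=\kappa\varepsilon.\tag{11}$$

The function $1$ and the binary variables are nonnegative combinations of the listed inequalities. So only inner products between the latter need checking.

Let $k=2$. Choose a psd $U\in\mathcal M_0$ of trace $1$ with $\Phi(U)=(v(\varepsilon),\varepsilon)$. Apply Lemma 4(3) to
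$$X=(1)\oplus\begin{pmatrix}1&\varepsilon\\\varepsilon&\varepsilon^2\end{pmatrix}\oplus U.$$
Then $y_1,y_2$ are orthonormal and $y_3=\varepsilon y_2$. To the function $1$ assign a unit vector $(\frac12+\kappa\varepsilon)r+e$, with $e$ orthogonal to all previous vectors. The added inequalities have the vectors

$$(\tfrac12+\kappa\varepsilon)r+e\pm y_1,\qquad r+\tfrac12(\sigma_1+\sigma_2)\pm y_2,\qquad2\kappa\varepsilon(r\pm y_2)+2e .$$

Their mutual inner products are nonnegative by orthogonality. Their inner products with any $r+w+p$ from $\Sigma$ are at least $\frac12-\frac14$, $1-\frac1{\sqrt2}-\frac14$ and $2\kappa\varepsilon(1-\frac14)$, respectively, and these numbers are nonnegative. So $Y\in\mathcal D$. We have $\delta=\vartheta=0$ and $Y(g,h)=2\kappa\varepsilon$, which gives (11).

Let $k=1$. Take $(u,s)$ optimal in Lemma 6, and a psd $U\in\mathcal M_0$ of trace $1$ with $\Phi(U)=(v(\varepsilon),u,s,\varepsilon)$. Apply Lemma 4(3) to
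$$X=(1)\oplus\begin{pmatrix}u&s\\s&\varepsilon\end{pmatrix}\oplus U.$$
Let $\sigma_3$ be orthogonal to all previous vectors, with $\|\sigma_3\|^2=1-2\kappa\varepsilon$. Each added inequality has a vector $r+\ell$, where $\ell$ is a unit vector orthogonal to $r,\sigma_1,\sigma_2$. These vectors have nonnegative mutual inner products, and inner products at least $\frac34$ with those of $\Sigma$. Again $Y\in\mathcal D$ and (11) holds.

3. Necessity is part 1. For sufficiency, apply part 2 with $k=2$ and $1/\kappa$ an integer, and list each binary variable $1/\kappa$ times. This multiplies $\beta$ by $1/\kappa$, so $K=\phi$. □

**Corollary 1** *Consider instances satisfying (H), with $d$ unrestricted.*

1. *Either $K(\lambda)=\nu$ for large $\lambda$, or $\nu-K(\lambda)=\Theta(\lambda^{-\theta})$ for some $\theta>0$. The exponents $\theta$ that occur are exactly the rationals $\theta\ge1$ if $|B|=1$, and exactly the positive rationals for each fixed $|B|\ge2$.*
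2. *The behaviour $\nu-L(\lambda)=\Theta(\lambda^{-\theta})$ occurs for every rational $\theta\in[\frac13,1)$ with one binary variable, and for every rational $\theta\in(0,1)$ with two.*

*Proof* A nonnegative semialgebraic function tending to zero either vanishes eventually or is asymptotic to a multiple of a negative rational power. Part 1 now follows from Theorem 3, applied to $\phi(\lambda)=-(1+\lambda)^{-\theta}$.

In these instances, the matrix (11) for $\varepsilon=0$ is optimal and has $Y(1,x_1)>0$. By Theorem 1(3), $\nu-L(\lambda)=\Theta(\lambda^{-\theta/(\theta+2)})$. This proves part 2. □

## 4 Conclusion and outlook

Under (H), we have described all bounds obtained by penalizing the binary constraints of the DNN relaxation, and found the sharp exponents of both penalizations. With at most one binary variable there is a convergence exponent that is independent of the dimension. With two, every admissible function occurs after rescaling $\lambda$.

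Our results concern the DNN cone, and do not cover the boundary case $\tilde Q\in\operatorname{bd}\mathcal Q$. For $L$ we obtained rates but no description of all possible functions. It would also be interesting to know the least dimension needed to realize a given $\phi$ in Theorem 3.
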